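# Reward Collapse in Networked Average Reward MARL: A Localization Pitfall and Its Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much reward can be lost to $k$-hop truncation in networked multi-agent reinforcement learning (MARL). Under exponential decay at rate $\rho$, localized actor-critic is known to find policies whose squared gradient norm is of order $\rho^{2k}$. We show that this cannot be strengthened to a guarantee on reward, even for a run that starts at the optimum. We construct MDPs on a path of $n$ agents, with bounded local spaces and arbitrarily weak interactions, on which the expected update leaves the best policy and ends up permanently within 1% of the worst. The loss is $\Omega(n)$, occurs for every radius from $2$ to $\Omega(n)$, and also occurs under weak entropy regularization. A second construction collapses even though exact policy gradient converges to the optimum from every initialization. Finally, we determine the exponent of the time scale: a constant loss per agent needs time $\rho^{-2k}/\mathrm{poly}(k)$, and it can occur by time $O(\rho^{-(2+\gamma)k})$ for every $\gamma>0$.

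## 1 Introduction

Networked MARL avoids the exponential size of the joint state space by letting each agent learn from its $k$-hop neighborhood. The justification is exponential decay: when interactions are weak, ignoring distant agents changes the policy gradient by about $\rho^k$ (Qu et al., 2020, 2022).

Zhang et al. (2026) give a finite-sample analysis of this approach for average reward. They identify two obstructions to global convergence, *multiagency* and *partial observability*, both of which already affect the exact gradient. Localization enters their bounds as an additive term $\rho^{2(k+1)}$. Without regularization, these bounds concern the squared gradient norm of an average or best iterate. With strong entropy regularization, they concern the value of the last iterate.

This suggests that a moderately large radius makes localization harmless. Exact gradient flow may stop at a poor policy, but it never loses reward. One would expect its localized version to lose only an amount that vanishes as $k$ grows. Two questions follow.

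> *Does a large radius at least let the agents keep the reward they already have?*
>
> *If it does not, for how long can they train safely?*

**Our contributions.**

1. We show that localization is a third obstruction. In Theorem 1, localized learning starts at the global optimum and permanently loses an arbitrarily large fraction of the objective's range. This range is linear in the number of agents. On every connected graph, the radius needed to rule out such a collapse is a constant fraction of the diameter (Corollary 1).
2. We separate this obstruction from the other two. In Theorem 2 every stationary point is globally optimal, and the localized method still falls from the best policy to nearly the worst.
3. We find the exponent of the safe training horizon on paths (Theorem 3) and transfer the collapse to the sampled algorithm (Corollary 2).

Appendix A discusses earlier work and the ideas we borrow.

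## 2 Preliminaries

We use the model of Qu et al. (2020) and Zhang et al. (2026).

### 2.1 Networked Average-Reward MDP

There are $n$ agents on an undirected graph, and $\mathcal N_i^k$ is the set of agents within distance $k$ of $i$. Agent $i$ has finitely many states $s_i$ and actions $a_i$, and a reward $r_i(s_i,a_i)$. Next states are drawn independently from kernels $P_i(\cdot\mid s_{\mathcal N_i^1},a_i)$. Agents act independently with local softmax policies $\pi_{\theta_i}(a_i\mid s_i)\propto e^{\theta_i(s_i,a_i)}$, so $\theta=0$ is the uniform policy.

Let $X_t$ be the global state-action pair and $X_{t,\mathcal B}$ its restriction to a set $\mathcal B$ of agents. Expectations refer to the stationary chain under $\theta$. Define

$$J_l=\mathbb E\,r_l,\qquad J=\sum_lJ_l,\qquad Q_l(x)=\sum_{t\ge0}\mathbb E[r_l(X_t)-J_l\mid X_0=x].$$

The score $S_i=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s_i)$ has norm at most $\sqrt2$. It has mean zero given all coordinates other than $a_i$. The policy gradient theorem (Sutton et al., 2000) states that $\nabla_{\theta_i}J_l=\mathbb E[S_iQ_l]$.

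**Regularized objective.** For $\iota\ge0$, let $J_\iota=J+\iota\mathcal H$, where

$$\mathcal H(\theta)=\sum_i\frac1{|\mathcal S_i|}\sum_{s_i\in\mathcal S_i}\mathrm{Ent}\big(\pi_{\theta_i}(\cdot\mid s_i)\big)$$

is the fixed-state entropy with uniform weights. We measure a policy by its *normalized value*

$$\mathcal V(\theta)=\frac{J_\iota(\theta)-\inf J_\iota}{\operatorname{osc}J_\iota},\qquad \operatorname{osc}J_\iota=\sup J_\iota-\inf J_\iota .$$

Thus $\mathcal V=1$ is the best value over local policies and $\mathcal V=0$ is the worst.

### 2.2 The Exponential Decay Condition

For $j\ne i$, let $C_{ij}$ be the largest total variation change in $P_i$ caused by changing $s_j$ alone. Let $C_{ii}$ be the largest change caused by changing $(s_i,a_i)$.

**Definition 1.** For $\rho\in(0,1)$, an MDP is *$\rho$-regular* if $|r_i|\le1$, all local transition probabilities are positive, and $\sum_jC_{ij}\le\rho$ for every $i$. It has *local size $C$* if each agent has at most $C$ states and at most two actions.

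The row-sum condition gives exponential decay at rate $\rho$ (Qu et al., 2020, Theorem 1). Positivity gives ergodicity and geometric mixing, uniformly over policies. These are the conditions that Zhang et al. (2026) place on the environment.

### 2.3 Localized Critics and the $k$-Hop Flow

We use tabular critics, so there is no function-approximation error. The critic $\widehat Q_l$ is the temporal-difference fixed point among functions of the coordinates in $\mathcal B=\mathcal N_l^k$:

$$\mathbb E\big[r_l(X_0)-J_l+\widehat Q_l(X_1)-\widehat Q_l(X_0)\,\big|\,X_{0,\mathcal B}\big]=0.\tag{1}$$

This is the Poisson equation of a positive kernel, so its solution is unique up to a constant. The *$k$-hop flow* is the expected actor update with these critics:

$$\dot\theta_i=\widehat g_i(\theta):=\sum_{l\in\mathcal N_i^k}\mathbb E[S_i\widehat Q_l]+\iota\nabla_{\theta_i}\mathcal H.\tag{2}$$

Its time variable corresponds to the sum of the actor stepsizes. If $k$ is at least the diameter, then (2) is the exact gradient flow of $J_\iota$.

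## 3 Impossibility Results

### 3.1 Collapse at Every Radius

In our first example, the usual initialization $\theta=0$ is already optimal.

**Theorem 1 (From the best policy to nearly the worst).** *Fix $\rho,\eta,\gamma\in(0,1)$. There are $C,\iota_0>0$, depending only on these numbers, with the following property. For every integer $K\ge2$ and every $\iota\in[0,\iota_0]$, there are a $\rho$-regular MDP of local size $C$ on a path of $n\le CK$ agents and a time $T<\infty$ such that:*

1. *The policy $\theta=0$ maximizes $J_\iota$, and $\operatorname{osc}J_\iota\ge n/C$.*
2. *For every $k\in\{2,\dots,K\}$ and every initial point in a neighborhood of $0$, the $k$-hop flow satisfies*
$$\mathcal V(\theta(t))\le\eta\qquad\text{for all }t\ge T.$$
3. *If $\iota=0$, then $T\le C\rho^{-(2+\gamma)K}$.*

At $k=K$, the error in the gradient is exponentially small in $n$, yet the resulting loss is linear in $n$. The entropy weight $\iota_0$ does not shrink with $K$. Hence regularization that is exponentially larger than the truncation error can still fail to prevent collapse.

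**Corollary 1 (Every graph).** *Fix $\rho,\eta\in(0,1)$. There are $C,\iota_0>0$ such that, for each $\iota\in[0,\iota_0]$, every connected graph with $\mathrm{diam}\ge2C$ carries a $\rho$-regular MDP of local size $C$ with the following property. The policy $\theta=0$ is optimal, and for every $2\le k\le\mathrm{diam}/C$, the $k$-hop flow from $0$ satisfies $\mathcal V\le\eta$ at all large times.*

*Proof.* Place the MDP of Theorem 1 with $K=\lfloor\mathrm{diam}/C\rfloor$ along a shortest path between two farthest vertices. Give every other agent one state, one action and zero reward. Distances along this path are preserved, so the flow is unchanged. ∎

### 3.2 Collapse Without Spurious Stationary Points

The next example has neither of the two obstructions of Zhang et al. (2026).

**Theorem 2 (Collapse on a benign landscape).** *Fix $\rho,\eta\in(0,1)$ and let $\iota=0$. There is $C$ such that, for every $k\ge2$, some $\rho$-regular MDP of local size $C$ on a path of at most $Ck$ agents has $\operatorname{osc}J\ge1/C$ and satisfies:*

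1. *The policy $\theta=0$ is optimal, and so is every stationary point of $J$. Exact gradient flow has $\mathcal V(\theta(t))\to1$ from every initial point.*
2. *There is $T<\infty$ such that, from every initial point in a neighborhood of $0$, the $k$-hop flow has $\mathcal V(\theta(t))\le\eta$ for all $t\ge T$.*

*Proof sketch for both theorems.* Each decision-making agent controls a point near a circle, which we call a wheel. Let $\phi_j$ be the angle of wheel $j$. A reward of size about $\rho^k$ depends on $\phi_0-2\phi_1$. It is paid at distance $k$ from wheel $0$ and distance $k+1$ from wheel $1$. Only wheel $0$ responds to it, which creates a net torque that the true gradient does not have.

Local penalties enforce $\phi_j\approx2\phi_{j+1}$, so the wheels form a gear train. Turning the train incurs no penalty, and each gear doubles the available torque. After $O(k)$ gears, the torque is large enough to pull agents out of the narrow region where almost all reward is earned. Appendices B–E give the full proofs.

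**Remark.** In both examples, the first term of (2) equals $\nabla_{\theta_i}\sum_{l\in\mathcal N_i^k}J_l$ exactly. Replacing the critics by the true $Q$-functions of the agents in $\mathcal N_i^k$ would therefore change nothing.

## 4 Algorithm and Analysis

### 4.1 Analysis of the Time Scale

For $\iota=0$, let $T_k(\Delta)$ be the infimum of the times at which the $k$-hop flow can satisfy $J(\theta(t))\le J(\theta(0))-\Delta n$. The infimum ranges over all $n$, all $\rho$-regular MDPs on the $n$-agent path, and all initial points.

**Theorem 3 (Safe horizon).** *Fix $\rho,\gamma\in(0,1)$. There are $C,\Delta_0>0$ such that, for all $k\ge2$ and $0<\Delta\le\Delta_0$,*

$$\frac{\Delta}{Ck^3}\,\rho^{-2k}\ \le\ T_k(\Delta)\ \le\ C\rho^{-(2+\gamma)k}.$$

*Proof.* Lemma 4 gives $\|\widehat g-\nabla J\|^2\le Cnk^3\rho^{2k}$. Since

$$\dot J=\langle\nabla J,\widehat g\rangle\ge-\tfrac14\|\widehat g-\nabla J\|^2,$$

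the lower bound follows. The upper bound is Theorem 1 with $K=k$ and $\eta=1/2$. ∎

The optimization term in the stationarity bound of Zhang et al. (2026) reaches the localization floor at time of order $\rho^{-2k}$. Theorem 3 shows that any increase in this exponent leaves enough time for a collapse.

### 4.2 Analysis of the Sampled Algorithm

With tabular features, Algorithm 1 of Zhang et al. (2026) keeps a scalar $\widehat J_l$ and a table $q_l$ on the coordinates in $\mathcal N_l^k$. After each transition $X_t\to X_{t+1}$ under $\theta_t$, it makes the simultaneous updates

$$\begin{aligned}
\widehat J_l&\leftarrow\widehat J_l+c_{ss}\beta\,\big(r_l(X_t)-\widehat J_l\big),\\
q_l(X_t)&\leftarrow q_l(X_t)+\beta\,\big(r_l(X_t)-\widehat J_l+q_l(X_{t+1})-q_l(X_t)\big),\\
\theta_i&\leftarrow\theta_i+\alpha\Big(S_i(X_t)\sum_{l\in\mathcal N_i^k}q_l(X_t)+\iota\nabla_{\theta_i}\mathcal H\Big).
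\end{aligned}\tag{3}$$

Here $\alpha,\beta$ are stepsizes and $c_{ss}>0$ is fixed.

**Corollary 2.** *Take an instance, radius and time $T$ from Theorem 1 or 2. Run (3) from $\theta_0=0$ and any fixed critic initialization. Fix $T'>T$ and $p>0$. For every sufficiently small ratio $\alpha/\beta$, and then every sufficiently small $\beta$, with probability at least $1-p$,*

$$\mathcal V(\theta_t)\le2\eta\qquad\text{whenever }T\le\alpha t\le T'.$$

This follows from Lemma 5 and continuity of $\mathcal V$. Smaller stepsizes therefore do not prevent the collapse.

**Remark (A remedy).** The dead zone of adaptive control (Peterson and Narendra, 1982) does prevent it. Suppose $\|\widehat g_i-\nabla_{\theta_i}J_\iota\|\le b$ for all $i$ and $\theta$, and replace (2) by $\dot\theta_i=(1-b/\|\widehat g_i\|)_+\,\widehat g_i$. Cauchy–Schwarz gives $\dot J_\iota\ge\sum_i(\|\widehat g_i\|-b)_+^2\ge0$.

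**Limitations and Future Work.** The examples are finely tuned, and their constants are large, although independent of $n$ and $k$. The instance in Theorem 1 depends on $\iota$. The loss in Theorem 2 is almost the whole range, but that range is constant rather than linear in $n$. Corollary 2 covers arbitrarily long finite horizons. It remains open whether random perturbations of the rewards rule out collapse.

# Appendix

**Proof map.** Lemma 1 realizes polynomial objectives as networked MDPs and computes their $k$-hop flow exactly. Lemmas 2 and 3 show that the gears stay engaged and keep turning. Appendices D and E attach different loads to the gears to prove Theorems 1 and 2. Appendix F supplies the two estimates used in Section 4.

## A Related Work

**Localized learning.** Qu et al. (2020, 2022), D. Wang et al. (2026) and Zhang et al. (2026) prove approximate stationarity. Guarantees on value use further conditions: entropy regularization in Zhang et al. (2023, 2026), and quantitative gradient domination in the discounted setting of W. Wang et al. (2026). Theorem 2 shows that, in our setting, optimality of all stationary points is not enough. Chakraborty et al. (2026) prove that one block update improves reward up to an exponentially small error. For the flow (2), our results show that such errors can accumulate to almost the entire range. We know of no earlier example of this kind for localized learning.

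**Biased and non-gradient dynamics.** The closest earlier example is due to Nota and Thomas (2020). They show that dropping the outer discount factor can send policy gradient to a worst policy. There the bias is of constant size and reverses the gradient directly, whereas ours is exponentially small in the size of the system. Candogan et al. (2013) analyze games near a potential game, with an error bound for better-response dynamics that grows with the number of action profiles. Drift caused by small modeling errors is classical in adaptive control (Rohrs et al., 1985).

**Ideas used in the construction.** The angle-doubling valley is a circular version of Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012). Rotation caused by non-reciprocal interactions is familiar in physics (Fruchart et al., 2021). Separate decision and output states appear in the partial-observability example of Zhang et al. (2026).

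## B Realizing Polynomial Objectives

A *row* is a distribution $\pi_{\theta_i}(\cdot\mid s_i)$ on the actions $\pm1$. Its *bias* is $x=\pi(1\mid s_i)-\pi(-1\mid s_i)$, and its entropy is written $h(x)$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Given $K$, put

$$b_k=(1-\rho)\rho^{k-1},\qquad \bar b_k=\sum_{\ell=k}^Kb_\ell\le1 .$$

**Lemma 1 (Realization).** *Fix $\rho$, a degree bound $d\ge1$ and a norm bound $C_0\ge1$. There are $\kappa,C>0$ with the following property.*

*Let $K,N\ge2$. Take variables $y_0,\dots,y_N\in(-1,1)^2$ and $w_2,\dots,w_N\in(-1,1)$. Suppose the polynomials*

$$G(y_0,y_1),\qquad F_0(y_0,y_1),\qquad F_j(y_j,y_{j+1},w_{j+1})\quad(1\le j<N)$$

*obey both bounds, and let $F=\sum_jF_j$. Then there is a $\rho$-regular MDP of local size $C$ on a path of $K+2N$ agents such that:*

1. *Exactly $N+1$ agents have two actions, and each of these has $13$ states.*
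2. *Each real coordinate $x$ of $(y,w)$ is the bias of a separate row, and $J=\kappa F$.*
3. *For $2\le k\le K$ and $\vartheta=\iota/(13\kappa)$, the $k$-hop flow satisfies*

$$\dot x=\frac\kappa2(1-x^2)^2\Big[\partial_x(F-\bar b_kG)+b_k\mathbf 1\{x\text{ is a coordinate of }y_0\}\,\partial_xG+\vartheta h'(x)\Big].\tag{4}$$

*Proof.* The path consists of controllers $W_j$, monitors $M_j$ and relays $A_\ell$, in the order

$$A_K,\dots,A_2,\ M_0,\ W_0,\ W_1,\ M_1,\ W_2,\ M_2,\dots,M_{N-1},\ W_N.$$

Thus $A_\ell$ is at distance $\ell$ from $W_0$ and $\ell+1$ from $W_1$. Only controllers have more than one action. Put $\lambda=\rho/3$, and let $\mathcal F_t$ be the history through $X_t$.

**Controllers.** A controller has zero reward and actions $\pm1$. It has an idle state $\circ$, four decision states $[c]$ and eight output states $[c,\pm1]$, where $c\in\{1,2,3,4\}$. The signal $\mathrm{sg}_c(s)$ is $\pm1$ if $s=[c,\pm1]$, and is $0$ otherwise.

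With probability $1-\lambda$, the controller *resets* to a uniformly random state. Otherwise it moves from $[c]$ to $[c,a]$, where $a$ is its action, and from any other state to $\circ$. There is one exception. For $c=3,4$, controller $W_0$ uses $\mathrm{sg}_{c-2}(s_{W_1})$ in place of $a$, with $[c,0]$ meaning $\circ$.

Let $y_j$ consist of the biases of $W_j$ at $[1]$ and $[2]$. For $j\ge2$, let $w_j$ be its bias at $[3]$. A decision state can be entered only by a reset. With $p=\lambda(1-\lambda)/13$, the signal belonging to a row of bias $x$ therefore satisfies

$$\mathbb E[\mathrm{sg}_c(s(t))\mid\mathcal F_{t-2}]=px.$$

In the same way, signals $3$ and $4$ of $W_0$ have conditional means $p^2y_1$ given $\mathcal F_{t-3}$.

All non-decision states have the same transition law. It follows that

$$\text{the conditional law of }s_{W_1}(t)\text{ given }\mathcal F_{t-2}\text{ does not depend on the history.}\tag{5}$$

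**Monitors.** The state of a monitor is a list of $3d$ observations of its adjacent controllers. With probability $1-\lambda$, it resets to a uniformly random list. Otherwise it inserts the current observation in position $1$ and drops the last entry.

Consider a monomial of degree $1\le e\le d$ in the variables whose signals the monitor observes. Multiply the corresponding signals stored in positions $3,6,\dots,3e$. If one of the last $3e$ transitions was a reset, then entry $3e$ is uniform and independent of the other entries, so the product has mean zero. Otherwise the factors are actual signals at times three apart.

The monitor's resets are independent of the controllers. Successive conditioning shows that the product has mean equal to the monomial times $\lambda^{3e}p^{e'}$, for a fixed $e'\in[e,2e]$. Set $\kappa=(\lambda^3p^2)^d/(2C_0)$. By linearity, each polynomial $g$ in these variables of degree at most $d$ and norm at most $2C_0$ has a *statistic*: a function of the monitor's state with values in $[-1,1]$ and mean $\kappa g$.

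For $j\ge1$, the reward of $M_j$ is the statistic of $F_j$. The reward of $M_0$ is the statistic of $F_0-\bar b_2G$.

**Relays.** A relay has state $\pm1$, which is also its reward. The next state of $A_2$ has conditional mean $\rho$ times $M_0$'s statistic of $(1-\rho)G$. For $\ell>2$, the next state of $A_\ell$ has conditional mean $\rho s_{A_{\ell-1}}$. Hence $J_{A_\ell}=\kappa b_\ell G$, and $J=\kappa F$.

All transition probabilities are positive. Each controller or monitor has at most three nonzero interaction coefficients, each at most $\lambda$. Each relay has at most one, of size at most $\rho$. The MDP is therefore $\rho$-regular.

**Critics.** We claim that, for every agent $l$ and every controller $i\in\mathcal B:=\mathcal N_l^k$,

$$\mathbb E[S_i\widehat Q_l]=\nabla_{\theta_i}J_l.\tag{6}$$

If $l$ is a controller, both sides vanish. If $l=A_\ell$ with $\ell>k$, then $\mathcal B$ contains no controller. If $l$ is a monitor, or $l=A_\ell$ with $\ell<k$, then $\mathcal B$ contains every agent that can influence $l$. In that case $Q_l$ itself solves (1), which gives (6).

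It remains to treat $l=A_k$. Here $\mathcal B$ contains $W_0$ but not $W_1$. We show that $(X_{t,\mathcal B})$ is nevertheless a Markov chain. Its transition reads an outside coordinate only when $s_{W_0}(t)\in\{[3],[4]\}$, and that coordinate is $s_{W_1}(t)$.

On this event $W_0$ has just reset, so it did not read $s_{W_1}(t-1)$. Both the event and, on it, the history of $\mathcal B$ through time $t$ are determined by $\mathcal F_{t-2}$ and the private randomness of the agents in $\mathcal B$. By (5), $s_{W_1}(t)$ is independent of this information. This proves the Markov property.

Consequently,

$$\mathbb E[Q_l(X_0)\mid X_{0,\mathcal B}]=\sum_{t\ge0}\mathbb E[r_l(X_t)-J_l\mid X_{0,\mathcal B}]$$

solves (1). The score of $W_0$ is a function of $X_{0,\mathcal B}$, so (6) follows.

**The flow.** By (6), each controller follows the gradient of the rewards within distance $k$. Every controller sees all monitors that it affects. Controller $W_0$ misses the relays with $\ell>k$, and $W_1$ misses those with $\ell\ge k$. Together with the entropy, this gives the bracket in (4). The prefactor comes from $\partial x/\partial\theta_i(s_i,\pm1)=\pm(1-x^2)/2$. ∎

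## C Dynamics of the Gear Train

From here through Appendix E, we rescale time by $\kappa/2$ and regard $y_j$ as a complex number. Fix a sufficiently small absolute constant $\varepsilon>0$. The notation $O(\cdot)$ hides absolute constants that do not depend on $\varepsilon$.

**Wheels and springs.** Take weights $c_j\in(0,1]$ and radii $R_j\in(0,\varepsilon]$, with $c_{j+1}/c_j$ and $R_{j+1}/R_j$ in $[1,1+\varepsilon]$. For an integer $H\ge1$, define

$$\zeta_j=1+\frac{y_j}{R_j},\qquad f(\zeta)=\zeta^2\Big(1+\frac{1-|\zeta|^2}{H}\Big)^H,$$

$$e_j=\tfrac12|\zeta_j-f(\zeta_{j+1})|^2\quad(j<N),\qquad e_N=\tfrac12\psi(\zeta_N)^2.$$

In the *circle case*, $\psi(\zeta)=(|\zeta|^2-1)/2$. In the *line case*, $\psi(\zeta)=\operatorname{Re}\zeta-1$.

The penalties must be stiff while contributing little to the range of the objective. Given $E,\eta_0>0$ and an integer $D\ge1$, put

$$\sigma(e)=\frac ED\Big(1-\Big(1-\frac eE\Big)^D\Big),\qquad\delta=\frac{E}{\eta_0D}.$$

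For $0\le e<E$,

$$0\le\sigma(e)\le\min(e,\eta_0\delta),\qquad0<\sigma'(e)\le1,\qquad1-\sigma'(e)\le\frac e{\eta_0\delta}.\tag{7}$$

The $j$th penalty is $\sigma_j(e_j)$, where either $\sigma_j(e)=\sigma(c_je)$ for all $j$, or $\sigma_j(e)=c_j\sigma(e)$ for all $j$. We choose $E$ larger than every argument of $\sigma$ on the closed cube of variables.

**The field.** Let $G=\delta c_0\operatorname{Im}(\zeta_0\bar\zeta_1^2)$. In both applications, (4) takes the form

$$\dot x=(1-x^2)^2v_x,\qquad v=\nabla\Phi+b_k\nabla_{y_0}G,\qquad\Phi=-\sum_{j=0}^N\sigma_j(e_j)-L-\bar b_kG.\tag{8}$$

Here $L(y,w)\ge0$ is a smooth *load*, and $\nabla_{y_0}G$ is extended by zero to the other coordinates.

**The tube.** Along a trajectory starting near $0$, write $\zeta_j=e^{\xi_j}$, where $\xi_j=p_j+\mathrm i\phi_j$ is continuous and initially near $0$. We have

$$f(e^{p+\mathrm i\phi})=e^{\chi(p)+2\mathrm i\phi},\qquad\chi(p)=2p+H\log\Big(1+\frac{1-e^{2p}}H\Big).$$

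Here $\chi(0)=0$ and $\chi'(p)=O(|p|)$ for $|p|\le1/10$, uniformly in $H$. Define the slips

$$u_j=\xi_j-\chi(p_{j+1})-2\mathrm i\phi_{j+1}\quad(0\le j<N),\qquad u_N=\psi(\zeta_N),\qquad u_{-1}=0.$$

Given $\Lambda\ge1$, put $\tau=\Lambda\delta/\varepsilon$. The *tube* is the set where $|\operatorname{Re}u_j|,|\operatorname{Im}u_j|\le\tau$ for all $j$. In the line case we also require $|\operatorname{Im}\zeta_N|\le2\varepsilon^2$. We assume that, in the tube,

$$R_j|\nabla_{y_j}L|\le\Lambda\delta c_j.\tag{9}$$

The constants $\varepsilon,\eta_0,E,\Lambda$ are fixed before $D$. We may therefore take $\delta$ as small as needed, independently of $k,K,N$. In particular, we require $\tau\le\varepsilon^3$ and $\tau^2\le\varepsilon\eta_0\delta$.

**Lemma 2 (The gears stay engaged).** *A trajectory of (8) starting sufficiently near $0$ remains in the tube. This holds forever in the circle case, and until $|\operatorname{Im}\zeta_N|=2\varepsilon^2$ in the line case. In the tube,*

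$$|\phi_j-2^{-j}\phi_0|\le\tau,\qquad|\dot\phi_0|=O(c_0\tau/R_0^2).$$

*Proof.* In the tube, $|p_N|\le2\varepsilon$. Backward induction gives $|p_j|\le\tau+O(\varepsilon^2)\le2\varepsilon$ for $j<N$. Hence $|\zeta_j|=1+O(\varepsilon)$ and $|y_j|\le3R_j$.

Write planar gradients as complex numbers, so that $\nabla_{\xi_j}=R_j\bar\zeta_j\nabla_{y_j}$. For $j<N$,

$$\nabla_{\xi_j}e_j=|\zeta_j|^2(1-e^{-u_j})=u_j+O(\varepsilon\tau).$$

The gradient of $e_j$ with respect to $\log f(\zeta_{j+1})$ is $-|f(\zeta_{j+1})|^2(e^{u_j}-1)$. Since $\chi'(p_{j+1})=O(\varepsilon)$, the chain rule gives

$$\nabla_{\xi_{j+1}}e_j=-2\mathrm i\operatorname{Im}u_j+O(\varepsilon\tau).$$

The gradient $\nabla_{\xi_N}\psi$ is $|\zeta_N|^2$ in the circle case and $\bar\zeta_N$ in the line case. Both equal $1+O(\varepsilon)$, so $\nabla_{\xi_N}e_N=u_N+O(\varepsilon\tau)$.

Since $e_j=O(\tau^2)$, (7) gives $\sigma_j'(e_j)=c_j(1+O(\varepsilon))$. The terms $L$ and $G$ contribute $O(\Lambda\delta c_j)=O(\varepsilon\tau c_j)$ to $R_j\bar\zeta_jv_{y_j}$. Finally, $(1-x^2)^2=1+O(\varepsilon)$ on wheel coordinates. With $\omega_j=c_j/R_j^2$, we obtain

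$$\dot\xi_j=\omega_j\big[-u_j+2\mathrm i\operatorname{Im}u_{j-1}+O(\varepsilon\tau)\big].\tag{10}$$

As $\omega_{j+1}/\omega_j=1+O(\varepsilon)$, it follows that

$$\begin{aligned}
\operatorname{Re}\dot u_j&=\omega_j\big[-\operatorname{Re}u_j+O(\varepsilon\tau)\big]&&(0\le j\le N),\\
\operatorname{Im}\dot u_j&=\omega_j\big[-5\operatorname{Im}u_j+2\operatorname{Im}u_{j-1}+2\operatorname{Im}u_{j+1}+O(\varepsilon\tau)\big]&&(0\le j<N).
\end{aligned}$$

Because $5>2+2$, any of these coordinates that reaches $\pm\tau$ has derivative pointing strictly inward. Also, $\operatorname{Im}u_N=0$. This proves invariance.

The angle bound follows by iterating $\phi_{j+1}=(\phi_j-\operatorname{Im}u_j)/2$. The speed bound follows from (10). ∎

The field $v$ is not a gradient. However, it is close to the gradient of a function of the unwrapped angles. Define

$$\mu=b_k\delta c_0,\qquad\Psi=\Phi+\mu\phi_0,\qquad\mathcal D=\sum_{j=0}^N2^{-j}\partial_{\phi_j}.$$

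The rotation generated by $\mathcal D$ preserves $G$ and every $e_j$ with $j<N$. Therefore

$$\mathcal D\Psi=\mu-\mathcal DL-\mathcal D\,\sigma_N(e_N),\tag{11}$$

and the last term vanishes in the circle case.

**Lemma 3 (Progress).** *At any point of the tube where $|\mathcal D\Psi|\ge\mu/2$, we have $\dot\Psi\ge\mu^2/64$.*

*Proof.* Direct differentiation gives

$$b_k\nabla_{\xi_0}G=\mu|\zeta_0||\zeta_1|^2\big(\sin\operatorname{Im}u_0+\mathrm i\cos\operatorname{Im}u_0\big)=\mu(\mathrm i+O(\varepsilon)),$$

while $\nabla_{\xi_0}\phi_0=\mathrm i$. Thus $v-\nabla\Psi$ is supported on $y_0$ and has norm $O(\varepsilon\mu/R_0)$.

As a vector in the $y$ coordinates, $\mathcal D$ has components $\mathrm i2^{-j}R_j\zeta_j$, so its norm is at most $2R_0$. Hence $\|\nabla_y\Psi\|\ge\mu/(4R_0)$. The $w$ coordinates contribute nonnegatively to $\dot\Psi$, and so

$$\dot\Psi\ge\tfrac12\|\nabla_y\Psi\|^2-O(\varepsilon\mu/R_0)\,\|\nabla_y\Psi\|\ge\tfrac14\|\nabla_y\Psi\|^2\ge\frac{\mu^2}{64}.\qquad∎$$

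## D Proof of Theorem 1

**Proof roadmap.** The first $m$ wheels amplify the torque. Each later wheel earns its reward in a narrow well around $0$. When the wheel leaves this well, its extra coordinate $w_j$ moves away and cannot return. If $\iota>0$, we give the first wheels small radii so that entropy cannot stop them.

**The load.** Use the circle case with $H=1$ and $\sigma_j(e)=\sigma(c_je)$. Let $\eta_0=\eta\gamma/32$, and define

$$B(y,w)=\Big(1-\frac{|y|^2+w^2}3\Big)^{H'},\qquad U(y,w)=\big(1+\eta_0(w-\tfrac12)^2\big)\big(1-B(y,w)\big).$$

Choose the integer $H'$ so large that

$$B,\ |\partial_wB|\le\eta_0/100\qquad\text{when }\varepsilon^2\le|y|^2+w^2\le3.\tag{12}$$

Then $U(0,0)=0$, and $0\le U\le1+3\eta_0$ on the cube. Let $\Lambda=1+\max|\nabla U|$, with the maximum taken over the closed cube.

For an integer $m\ge1$ chosen below, set

$$N=m+\lceil\gamma(m+1)\rceil,\qquad c_j=\begin{cases}1,&\iota=0,\\(1+\varepsilon)^{-(m-j)_+},&\iota>0,\end{cases}\qquad R_j=\varepsilon c_j^{1/8}.$$

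Split the entropy as $h=\log2-h_8-h_*$, where

$$h_8(x)=\sum_{l=1}^4\frac{x^{2l}}{2l(2l-1)},\qquad h_*(x)=\sum_{l\ge5}\frac{x^{2l}}{2l(2l-1)}.$$

We have $0\le h_*\le1$, and $|h_*'(x)|\le|x|^9$ for $|x|\le1/2$. Apply Lemma 1 to $G$ and

$$F=-\sum_{j=0}^N\sigma(c_je_j)-\delta\sum_{j>m}U(y_j,w_j)+\vartheta\sum_xh_8(x),$$

where $x$ runs over the real coordinates of $(y,w)$.

Each $e_j$ has degree at most $8$, and $c_jR_j^{-8}=\varepsilon^{-8}$. So the norm of $c_je_j$ is $O(\varepsilon^{-8})$, and $E$ can be chosen independently of $m$. The norm of $G$ is bounded in the same way. Once $D$ is fixed, all local polynomials have degree and norm bounded independently of $m$, $K$ and $\vartheta\in[0,1]$. This fixes $\kappa$.

Set $\iota_0=13\kappa\eta_0\delta$, so that $\vartheta\le\eta_0\delta$. The flow is now (8) with

$$L=\delta\sum_{j>m}U(y_j,w_j)+\vartheta\sum_xh_*(x).$$

Moreover,

$$J_\iota(0)-J_\iota(\theta)=\kappa\Big[\sum_j\sigma(c_je_j)+\delta\sum_{j>m}U(y_j,w_j)+Z\Big],\qquad0\le Z\le13(N+1)\vartheta.\tag{13}$$

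Here $Z$ sums $\vartheta h_*$ over the rows used as coordinates and $\vartheta(\log2-h)$ over all other rows. In particular, $\theta=0$ is optimal.

**Choice of $m$.** In the tube, the entropy part of $R_j|\nabla_{y_j}L|$ is $O(\vartheta R_j^{10})=O(\vartheta\varepsilon^{10}c_j^{5/4})$. Since $c_j=1$ for $j>m$, (9) holds. Summing with weights $2^{-j}$ also gives

$$|\mathcal DL|\le\Lambda\delta2^{-m}+\vartheta c_0^{5/4}.$$

Let $m$ be the least positive integer satisfying

$$\frac{\Lambda2^{-m}}{c_0}+\frac\vartheta\delta c_0^{1/4}\le\frac{b_K}2,\qquad2^m\ge\frac3{\eta_0\delta}.\tag{14}$$

The left side of the first inequality decreases geometrically in $m$, so $m\le CK$. That inequality also forces $2^{-m}\le\rho^{K-1}$, so $m\ge K/C$. If $\iota=0$, then $2^m\le C\rho^{-K}$.

**The wheels turn.** Fix $2\le k\le K$ and put $\mu_K=b_K\delta c_0\le\mu$. By Lemma 2, the trajectory remains in the tube. By (11) and (14), $\mathcal D\Psi\ge\mu/2$ throughout.

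In the tube $\Phi\le2\delta$, and initially $\Psi\ge-\delta$ if the start is close enough to $0$. Lemma 3 gives

$$\phi_0(t)\ge\frac{\mu t}{64}-\frac{3\delta}\mu.$$

Hence $\phi_0$ reaches $2^N\pi$ by time

$$T_1=64\Big(\frac{2^N\pi}{\mu_K}+\frac{3\delta}{\mu_K^2}\Big).$$

If $\iota=0$, then $2^N\le4\cdot2^{(1+\gamma)m}$ gives $T_1\le C\rho^{-(2+\gamma)K}$.

**The loss is permanent.** For $j>m$,

$$v_{w_j}=\delta\Big[\eta_0(1-2w_j)(1-B)+\big(1+\eta_0(w_j-\tfrac12)^2\big)\partial_wB\Big]-\vartheta h_*'(w_j).$$

By (12),

$$\dot w_j\ge\eta_0\delta/6\qquad\text{when }|w_j|\le\tfrac14\text{ and }|y_j|^2+w_j^2\ge\varepsilon^2.\tag{15}$$

This always applies at $w_j=\pm1/4$. Thus $w_j$ stays above $-1/4$, and once it reaches $1/4$ it never falls below that level.

Before time $T_1$, there is an interval on which $\phi_0$ crosses $[2^{j-1}\pi,2^j\pi]$ while staying inside it. Lemma 2 gives $|\dot\phi_0|=O(\tau/\varepsilon^2)\le1$, so this interval has length at least $2^m$. Throughout it, $\phi_j\in[\pi/2-\tau,\pi+\tau]$. Therefore $|\zeta_j-1|\ge1$, which means $|y_j|\ge\varepsilon$.

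By (14) and (15), $w_j$ has reached $1/4$ by the end of this interval. Using (12), we conclude that

$$U(y_j,w_j)\ge1-\eta_0\qquad\text{for all }j>m\text{ and all }t\ge T_1.$$

**The size of the loss.** Put $\ell=N-m$, so that $N+1\le2\ell/\gamma$. By (13), the loss after time $T_1$ is at least $\kappa\delta\ell(1-\eta_0)$. By (7) and (13),

$$\operatorname{osc}J_\iota\le\kappa\delta\big[\ell(1+3\eta_0)+14\eta_0(N+1)\big]\le\kappa\delta\ell\,(1+31\eta_0/\gamma).$$

It follows that $\mathcal V\le32\eta_0/\gamma=\eta$.

Finally, $n=K+2N$ is at most a constant times both $K$ and $\ell$. So $n\le CK$ and $\operatorname{osc}J_\iota\ge n/C$. Undoing the time change gives $T=2T_1/\kappa$. ∎

## E Proof of Theorem 2

**Proof roadmap.** We place a single load on the last wheel. The stationarity equations are then triangular and have only the optimal solution. The localized flow climbs this load until it meets a short, steep barrier.

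**The instance.** Use the line case with

$$K=k,\quad R_j=\varepsilon,\quad c_j=(1+\varepsilon)^{j-N},\quad\sigma_j=c_j\sigma,\quad H=\lceil9/\varepsilon^2\rceil.$$

On the cube, $|\zeta_j|^2\le H$, so $|f(\zeta_j)|\le|\zeta_j|^2e^{1-|\zeta_j|^2}\le1$. Put $\eta_1=\eta/10$, $\eta_0=\varepsilon\eta_1/2$ and $z=\operatorname{Im}\zeta_N/\varepsilon^2$.

Choose a polynomial $U$ with the following properties on $|z|\le\varepsilon^{-3}$:

- $U(0)=0$, and $zU'(z)>0$ for $z\ne0$;
- $U(1)\ge1-\eta_1$, and $U\le1+\eta_1$;
- $|U'|\le3$ on $[-1,1]$, and $|U'|\le200$ on $[-2,2]$;
- $U'\ge50$ on an interval $[z_1,z_2]\subset(1,2)$ of positive length.

To construct it, write $U'(z)=zq(z)$. Take a continuous $q$ with values in $(0,60]$ that equals $2$ on $[-1,1]$ and $60$ on a very short interval $[z_1,z_2]$. Arrange that $\int_{1<|z|\le\varepsilon^{-3}}|z|q\,dz<\eta_1/2$. Then approximate $q$ uniformly by a polynomial.

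Let $N$ be the least integer for which

$$\Theta:=2^N\varepsilon^2\mu/\delta=\varepsilon^2b_k\Big(\frac2{1+\varepsilon}\Big)^N\ge10.$$

Then $\Theta<20$ and $2\le N\le Ck$. Apply Lemma 1 to $G$ and

$$F=-\sum_{j=0}^Nc_j\sigma(e_j)-\delta U(z).$$

The constant $E$ and the degrees and norms of the local polynomials are bounded independently of $k$. The load $L=\delta U(z)$ satisfies (9) with $\Lambda=200/\varepsilon^2$. We have $F\le F(0)=0$. Since $\sum_jc_j\le2/\varepsilon$,

$$\operatorname{osc}J\le\kappa\delta(1+2\eta_1).\tag{16}$$

**Stationary points.** At a stationary point of $J$, $\nabla F=0$. The variable $y_0$ occurs only in $e_0$, and $\sigma'>0$, so $e_0=0$. This makes $\nabla e_0$ vanish, and the equation for $y_1$ then gives $e_1=0$. Continuing in this way gives $e_j=0$ for all $j$, and $U'(z)=0$. Hence $z=0$ and $F=0$.

**Exact gradient flow.** Along this flow, $\dot F=\sum_x(1-x^2)^2(\partial_xF)^2$ is integrable and has bounded derivative. It therefore tends to zero, and

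$$(1-x^2)\,\partial_xF\to0\qquad\text{for every coordinate }x.\tag{17}$$

We show by induction that $e_j\to0$ for $j<N$. If $j=0$, or if $e_{j-1}\to0$, then

$$\nabla_{y_j}F=-c_j\sigma'(e_j)\,\varepsilon^{-2}\big[y_j-\varepsilon(f(\zeta_{j+1})-1)\big]+o(1).$$

Here $\sigma'(e_j)$ is bounded away from zero and $|\varepsilon(f-1)|\le2\varepsilon$. Eventually, any coordinate of $y_j$ with absolute value at least $1/2$ moves toward zero. Both coordinates thus stay bounded away from $\pm1$. By (17), $\nabla_{y_j}F\to0$, and so $e_j\to0$.

For the last wheel,

$$\nabla_{y_N}F=-\sigma'(e_N)\,\varepsilon^{-2}\operatorname{Re}y_N-\mathrm i\,\delta\varepsilon^{-3}U'(z)+o(1).$$

The same argument gives $y_N\to0$. Therefore $F\to0$ from every initial point.

**The $k$-hop flow.** Lemma 2 applies while $|z|<2$. In that range,

$$\partial_{\phi_N}z=\varepsilon^{-2}\operatorname{Re}\zeta_N,\qquad|\partial_{\phi_N}e_N|\le2\varepsilon^2\tau=400\delta/\varepsilon.$$

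Substituting into (11) gives

$$\mathcal D\Psi=\frac\mu\Theta\big[\Theta-U'(z)+O(\varepsilon)\big].$$

So $|\mathcal D\Psi|\ge\mu/2$ whenever $z\in[-1,1]\cup[z_1,z_2]$. By Lemma 3, $\Psi$ increases at a fixed positive rate at all such times.

We next compare $\Psi$ with a function of $z$ alone. In the tube, the penalties sum to $O(\tau^2/\varepsilon)$, and $G=O(\delta\tau)$. Also, $\phi_0=2^N(\arctan(\varepsilon^2z)+O(\tau))$. Hence

$$\Psi=\delta g(z)+O(\delta^2\varepsilon^{-7}),\qquad g(z)=\Theta\varepsilon^{-2}\arctan(\varepsilon^2z)-U(z).\tag{18}$$

We have $g'\ge1$ on $[-1,1]$ and $g'\le-1$ on $[z_1,z_2]$.

Take $\delta$ so small that the error in (18) is less than $\frac\delta3\min(\eta_1,z_2-z_1)$. Then $z$ cannot cross $[-1,-\frac12]$ or $[1-\eta_1,1]$ downward, and it cannot cross $[z_1,z_2]$ upward. Each such crossing would decrease $\Psi$ by (18), although $\Psi$ increases throughout the crossing.

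A trajectory starting near $0$ therefore has $-1<z<z_2$ forever, and so it stays in the tube. By (18), $\Psi$ is bounded. Thus $z$ reaches $1$ within a bounded time, after which $z\ge1-\eta_1$ forever.

From then on, $U(z)\ge U(1-\eta_1)\ge1-4\eta_1$. The loss is at least $\kappa\delta(1-4\eta_1)$, which also shows that $\operatorname{osc}J\ge1/C$. With (16), we obtain $\mathcal V\le6\eta_1\le\eta$. ∎

## F Auxiliary Lemmas

Both lemmas use standard arguments. We include them to keep the paper self-contained.

**Lemma 4 (Gradient error on a path).** *For every $\rho$-regular MDP on a path, every $\theta$, every agent $i$ and every $k\ge2$,*

$$\|\widehat g_i-\nabla_{\theta_i}J_\iota\|\le Ck^{3/2}\rho^k,$$

*where $C$ depends only on $\rho$.*

*Proof.* Following Qu et al. (2020), couple two copies of the chain. Couple each pair of local transitions maximally, and use equal actions when the local states agree. The disagreement probabilities satisfy $d_i(t+1)\le\sum_jC_{ij}d_j(t)$. Hence $d_i(t)\le\rho^t$, and disagreement travels at most one edge per step. If $x$ and $x'$ agree at all agents at distance less than $d$ from $l$, it follows that

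$$|Q_l(x)-Q_l(x')|\le\frac{2\rho^d}{1-\rho}.\tag{19}$$

The score has conditional mean zero, and a path has at most two agents at each distance. So the terms $\mathbb E[S_iQ_l]$ with $l\notin\mathcal N_i^k$ have total norm at most $C\rho^k$.

Now fix $l\in\mathcal N_i^k$. Obtain $\widetilde Q$ from $Q_l$ by freezing the coordinates outside $\mathcal B=\mathcal N_l^k$. By (19), $\|Q_l-\widetilde Q\|_\infty\le\Gamma:=2\rho^{k+1}/(1-\rho)$. Normalize $\widehat Q_l$ so that $u=\widehat Q_l-\widetilde Q$ has mean zero.

Let $P$ be the global state-action kernel, and use the stationary $L^2$ inner product. Equation (1) gives $\langle u,(I-P)(\widehat Q_l-Q_l)\rangle=0$. Therefore

$$\tfrac12\mathbb E\big(u(X_1)-u(X_0)\big)^2=\langle u,(I-P)(Q_l-\widetilde Q)\rangle\le2\Gamma\|u\|.$$

Let $t$ be the least integer with $(2k+1)\rho^t\le1/16$. By the coupling, the law of $X_{t,\mathcal B}$ given $X_0$ is within total variation $\varphi=1/16$ of its stationary law. The inequality of Ibragimov (1962) bounds the covariance of functions of two such variables by $2\sqrt\varphi$ times the product of their $L^2$ norms. Thus $\mathbb E[u(X_0)u(X_t)]\le\|u\|^2/2$, and Minkowski's inequality gives

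$$\|u\|^2\le\mathbb E\big(u(X_t)-u(X_0)\big)^2\le4t^2\Gamma\|u\|.$$

So $\|\widehat Q_l-Q_l\|\le5t^2\Gamma$. Summing over the at most $2k+1$ agents in $\mathcal N_i^k$ bounds the total error by $Ck\log^2(k+1)\rho^k$, which implies the claim. ∎

**Lemma 5 (The algorithm tracks the flow).** *Fix a $\rho$-regular MDP, a radius, initial values for (3), and a horizon $T'$ on which the solution $\theta(\cdot)$ of (2) from $\theta_0$ exists. Let $b>0$. For every sufficiently small $\varsigma>0$, the iterates with $\alpha=\varsigma\beta$ satisfy*

$$\lim_{\beta\to0}\Pr\Big(\max_{t\le T'/\alpha}\|\theta_t-\theta(\alpha t)\|>b\Big)=0.$$

*Proof.* Write (3) as $Z_{t+1}=Z_t+\beta\,\mathsf H(Z_t,X_t,X_{t+1})$, where $Z=(\theta,\widehat J,q)$. Let $\overline{\mathsf H}(Z)$ be the stationary mean of $\mathsf H$.

First consider the averaged equation $\dot Z=\overline{\mathsf H}(Z)$. Put $\widetilde J_l=\widehat J_l-J_l$, and let $\widetilde q_l$ be $q_l-\widehat Q_l$ shifted to have zero sum. Constant shifts of $q_l$ do not affect $\overline{\mathsf H}$. For frozen $\theta$,

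$$\frac d{dt}\widetilde J_l=-c_{ss}\widetilde J_l,\qquad\frac d{dt}\|\widetilde q_l\|_2^2=-\mathbb E\big(\widetilde q_l(X_1)-\widetilde q_l(X_0)\big)^2-2\widetilde J_l\,\mathbb E\,\widetilde q_l.$$

Fix a compact neighborhood of $\theta([0,T'])$. There the expected square is a uniformly positive definite form on zero-sum tables, and the critic targets are smooth in $\theta$. For a large constant $A$, define $W\ge0$ by $W^2=\sum_l(A\widetilde J_l^2+\|\widetilde q_l\|_2^2)$. While $\theta$ stays in the neighborhood,

$$\dot W\le-cW+C\varsigma(1+W),\qquad\|\dot\theta-\varsigma\widehat g(\theta)\|\le C\varsigma W,$$

with $c,C>0$ independent of $\varsigma$.

For small $\varsigma$, this gives $W(t)\le C'(e^{-ct/2}+\varsigma)$. The integral of $\varsigma W$ over $[0,T'/\varsigma]$ therefore tends to zero with $\varsigma$. By Grönwall's inequality, the averaged actor stays in the neighborhood and within $b/2$ of $\theta(\varsigma t)$.

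Now fix such a $\varsigma$. We use the Poisson-equation argument of Benveniste et al. (1990). The kernel $P_\theta$ is finite, positive and smooth in $\theta$. So there is a function $V(Z,x)$, smooth in $Z$, with

$$(I-P_\theta)V(Z,\cdot)(x)=\mathbb E[\mathsf H(Z,x,X_1)\mid X_0=x]-\overline{\mathsf H}(Z).$$

Stop the iterates when they leave a compact neighborhood of the averaged trajectory. Until then, $\mathsf H(Z_t,X_t,X_{t+1})-\overline{\mathsf H}(Z_t)$ is the sum of three terms: a bounded martingale difference, the telescoping term $V(Z_t,X_t)-V(Z_{t+1},X_{t+1})$, and a remainder of order $\beta$.

Multiply by $\beta$ and sum over at most $T'/(\varsigma\beta)$ steps. By Doob's inequality, the largest partial sum tends to zero in probability as $\beta\to0$. Grönwall's inequality then shows that the iterates track the averaged trajectory, and that the stopping occurs with vanishing probability. This proves the lemma. ∎
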